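# Optimal Convergence Rates for Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple Kernel Learning (MKL) with $m$ kernels and $n$ examples amounts to minimizing the maximum of $m$ convex quadratics over the box $[0,C]^n$. The smoothing method of Xu et al. (2010) reduces the error at the rate $1/N$ using $mN$ kernel matrix-vector products. For kernels whose diagonal entries are at most $a$, we give a deterministic method with the same number of products and error $O(an^2C^2/N^3)$. No deterministic method can improve this by more than a constant factor. We then give a randomized method with error $\tilde O\big(an^2C^2(1/(mN^3)+1/N^6)\big)$, which is optimal up to logarithmic factors whenever $m\le N^3$. Finally, we prove that the gain from many kernels saturates: the second term cannot be removed, although its best exponent remains open.

## Introduction

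Multiple kernel learning fits a classifier together with a convex combination of base kernels (Lanckriet et al. 2004). Since every base kernel is an $n\times n$ matrix, a natural measure of the cost of training is the number of products between a base kernel and a vector. Two lines of work are relevant to this cost.

The first line exploits the minimax structure. Alternating methods call an SVM solver between updates of the kernel weights (Sonnenburg et al. 2006; Rakotomamonjy et al. 2008; Xu et al. 2009). Xu et al. (2010) instead apply the entropy smoothing of Nesterov (2005) and obtain the rate $1/N$. General methods for a maximum of smooth functions give $1/N^2$ (Nesterov 2018), and $1/N^3$ when the number of functions is very large (Carmon et al. 2024). These methods treat every kernel as an arbitrary smooth function.

The second line exploits the spectrum of a single quadratic. If its Hessian has bounded trace, then few eigenvalues are large, and learning them improves on Nesterov's rate (Liu et al. 2023). Bounded kernels have this property. In MKL, however, the $m$ kernels may have unrelated leading eigenspaces, and we do not know in advance which kernels are active.

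We determine how much the trace bound gives for MKL. We first show that a level method with low-rank models has the rate $1/N^3$, with no dependence on $m$. We then replace the entropy by a symmetric entropy, which allows the kernels to be updated one at a time. The resulting error is smaller by a further factor of $\min\{m,N^3\}$, up to logarithms. Finally, we prove lower bounds for arbitrary adaptive algorithms.

All our results count products in exact arithmetic. Convex programs that involve only stored vectors are solved without further products, and we make no claim about total running time.

## Related Work

Let $K_1,\dots,K_m$ be positive semidefinite kernel matrices, let $\mathbf y\in\{-1,1\}^n$ be the labels, and put $G_i=\operatorname{diag}(\mathbf y)K_i\operatorname{diag}(\mathbf y)$. We write $\mathbf e$ for the all-ones vector, $\mathcal P$ for the simplex in $\mathbb R^m$, and
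$$q_i(x)=\tfrac12x^\top G_ix,\qquad \mathcal Q=[0,C]^n,\qquad R^2=nC^2 .$$
The problem studied by Xu et al. (2010) is
$$f^*=\min_{\alpha\in\mathcal Q}f(\alpha),\qquad f(\alpha)=\max_i q_i(\alpha)-\mathbf e^\top\alpha. \tag{1}$$
The optimal kernel weights minimize $\varphi(p)=\max_{\alpha\in\mathcal Q}\{\mathbf e^\top\alpha-\sum_ip_iq_i(\alpha)\}$ over $\mathcal P$, and $\min\varphi=-f^*$.

A *product* returns $G_iv$ for a chosen $i$ and $v$. Let $a$ bound the diagonal entries of all kernels, and let $\Lambda=\max_i\|G_i\|$. Given $N\ge2$, let $\tau>0$ be any number such that
$$\min\{\operatorname{tr}G_i,\;N\|G_i\|\}\le\tau\quad\text{for all } i .$$
Then $\Lambda\le\tau$, and we may always take $\tau=\min\{an,N\Lambda\}$. For a fixed bounded kernel on i.i.d. data, $\Lambda$ is typically of order $n$, so $\tau$ and $\Lambda$ are comparable.

Table 1 compares our results with the best earlier bounds we know for (1).

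**Table 1:** Error after $mN$ products, up to logarithmic factors. Here $L_f\le\sqrt n+\Lambda R$ is a Lipschitz constant of the functions $q_i(x)-\mathbf e^\top x$.

| Method | Type | Error |
|---|---|---|
| Xu et al. (2010), Corollary 5 | deterministic | $\Lambda R^2/N$ |
| Nesterov (2018), Section 2.3 | deterministic | $\Lambda R^2/N^2$ |
| Carmon et al. (2024) | randomized | $\Lambda R^2/N^3+L_fR/\sqrt{mN}$ |
| Theorem 1 | deterministic | $\tau R^2/N^3$ |
| Theorem 2 | randomized | $\tau R^2/(mN^3)+\tau R^2/N^6$ |

Even with $\tau=N\Lambda$, the term of Theorem 2 that is independent of $m$ is $\Lambda R^2/N^5$. For general smooth functions, the corresponding term cannot be smaller than $\Lambda R^2/N^3$ (Carmon et al. 2021).

For one unconstrained quadratic of bounded trace, Liu et al. (2023) obtain the exponent three, up to logarithms, by a randomized method, and they prove a lower bound. Ouyang (2026) and Loginov et al. (2026) obtain the exponent three for one objective on an $\ell_1$ ball, in terms of the spectral norm.

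We use several known ideas.

- **Deterministic method.** It is a level method (Lemaréchal, Nemirovskii, and Nesterov 1995; Lan 2015), with low-rank lower models like those of Ouyang (2026). Its analysis discards long steps, as in Loginov et al. (2026).
- **Randomized method.** It uses acceleration from small balls (Carmon et al. 2020; 2021; 2024) and the step of stochastic dual coordinate ascent (Shalev-Shwartz and Zhang 2013). Following Carmon et al. (2024), rejection sampling keeps the iterates independent of a sketch.
- **Lower bounds.** They adapt the chains of Woodworth and Srebro (2016) and Carmon et al. (2021), the Wishart arguments of Braverman et al. (2020) and Chewi et al. (2023), and the reduction to Krylov spaces of Chewi et al. (2023).

## Low-Rank Optimization for Multiple Kernel Learning

We first present the deterministic method. We then derive a new smooth problem and solve it by sampling kernels.

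### Level Method for MKL

Let $V$ be the span of the vectors that have been multiplied by all kernels. Define the Nyström models
$$q_i^V(x)=\max_{v\in V}\{v^\top G_ix-q_i(v)\}=q_i(x)-\min_{v\in V}q_i(x-v), \tag{2}$$
and put $f^V(x)=\max_iq_i^V(x)-\mathbf e^\top x$. These functions are convex and can be evaluated from the stored products. They increase with $V$, and $0\le q_i^V\le q_i$, with $q_i^V=q_i$ on $V$. Hence
$$\underline f:=\min_{\mathcal Q}f^V\;\le\; f^*\;\le\;\overline f:=\min_{\mathcal Q\cap V}f^V .$$

**Algorithm 1** Level method with Nyström models

1. Compute all $G_i\mathbf e$. Set $V=\operatorname{span}(\mathbf e)$ and $\Delta=\infty$.
2. Repeat $N-1$ times, stopping early if $\overline f=\underline f$:
   - If $\overline f-\underline f\le\frac34\Delta$, start a new *phase*: set $\Delta=\overline f-\underline f$ and $t=\underline f+\Delta/2$.
   - Let $z$ be the point of least norm in $\{x\in\mathcal Q:f^V(x)\le t\}$.
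   - Compute all $G_iz$ and add $z$ to $V$.
3. Return a point $\alpha$ attaining $\overline f$, and a maximizer $p\in\mathcal P$ of $\min_{x\in\mathcal Q}\{\sum_ip_iq_i^V(x)-\mathbf e^\top x\}$.

The level set is nonempty, because within a phase $\overline f\le t+\Delta/2$ and $\overline f-\underline f>\frac34\Delta$. The following lemma bounds the length of a phase.

**Lemma 1.** *A phase with parameter $\Delta$ has at most $2J$ iterations, where $J=\lceil2(\tau R^2/\Delta)^{1/3}\rceil$.*

*Proof.* Suppose the phase produces $z_1,\dots,z_{2J}$, and put $z_0=0$. Its level sets are nested, so the choice of least norm gives $\|z_k-z_{k-1}\|^2\le\|z_k\|^2-\|z_{k-1}\|^2$.

Let $V_k$ be the subspace used to choose $z_k$. Write the component of $z_k$ orthogonal to $V_k$ as $h_ku_k$, where $u_k$ is a unit vector, or zero if $h_k=0$. Since $z_{k-1}\in V_k$, we have $\sum_kh_k^2\le R^2$. The nonzero $u_k$ are orthonormal and there are at most $N$ of them. Thus $\sum_kq_i(u_k)\le\tau/2$ for every $i$.

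Choose indices $k_1<\dots<k_J$ with $h_{k_j}^2\le R^2/J$. Define
$$x_0=0,\qquad x_j=(1-\theta_j)x_{j-1}+\theta_jz_{k_j},\qquad\theta_j=\tfrac2{j+1}.$$
Put $f_i(x)=q_i(x)-\mathbf e^\top x$ and $k=k_j$. Both $x_{j-1}$ and $x_j-\theta_jh_ku_k$ lie in $V_k$. By (2) and the convexity of $q_i^{V_k}$,
$$f_i(x_j)-t\le(1-\theta_j)\big(f_i(x_{j-1})-t\big)+\theta_j^2h_k^2\,q_i(u_k).$$
Multiplying by $j(j+1)$ and summing gives $J(J+1)(f_i(x_J)-t)\le2\tau R^2/J$. The point $x_J$ does not depend on $i$, so $\overline f\le t+2\tau R^2/J^3\le t+\Delta/4$. Since $\underline f\ge t-\Delta/2$, the phase ends. ∎

**Theorem 1.** *Algorithm 1 uses at most $mN$ products, does not need to know $\tau$, and returns $\alpha\in\mathcal Q$ and $p\in\mathcal P$ with*
$$f(\alpha)-f^*\le f(\alpha)+\varphi(p)\le\frac{67^3\,\tau R^2}{N^3}.$$

*Proof.* The minimax theorem and $q_i^V\le q_i$ give $-\varphi(p)\ge\underline f$. So $f(\alpha)+\varphi(p)\le\overline f-\underline f$, and we may assume that there is no early stop.

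Initially $\underline f\ge-nC$ and $\overline f\le f(C\mathbf e)\le-nC+\tau R^2/2$. Every phase therefore has $\Delta\le\tau R^2$, and by Lemma 1 its length is at most $6(\tau R^2/\Delta)^{1/3}$. If $\Delta$ is the parameter of the last phase, then
$$N-1\le6(\tau R^2/\Delta)^{1/3}\sum_{j\ge0}(3/4)^{j/3}\le66(\tau R^2/\Delta)^{1/3}.$$
The claim follows because the final gap is at most $\Delta$. ∎

### Smoothing with the Symmetric Entropy

For the randomized method we assume that $\tau$ is known, and we set
$$L=\frac{144\tau}N,\qquad\mu=LR^2\Big(\frac1{mN^2}+\frac2{N^5}\Big),\qquad\lambda=\frac{\mu N^2}{R^2},\qquad\ell=1+\ln(mN^6).$$
These choices satisfy
$$L\le m\lambda,\qquad \tau R^2\le N^6\mu,\qquad 2LR^2/N^5\le\mu. \tag{3}$$

We regularize the weights by their symmetrized relative entropy to the uniform distribution:
$$\mathcal J(p)=\sum_ip_i\ln p_i-\frac1m\sum_i\ln p_i\ \ge0,\qquad \Psi_\nu(z)=\max_{p\in\mathcal P}\{p^\top z-\nu\mathcal J(p)\}.$$
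The function $\Psi_\nu$ is convex, nondecreasing in each coordinate, $1$-Lipschitz in the maximum norm, and nonincreasing in $\nu$. Its gradient is the unique maximizer $p$, which has positive entries.

Part (b) below explains the second sum in $\mathcal J$. A kernel of small weight $p_i$ tolerates a model error of order $\nu/(mp_i)$.

**Lemma 2.**

*(a) If $\max_iz_i-\min_iz_i\le N^6\nu$, then $\max_i z_i-\nu\ell\le\Psi_\nu(z)\le\max_i z_i$.*

*(b) Let $p=\nabla\Psi_\nu(z)$, let $\delta\in\mathbb R^m$ be nonnegative, and put*
$$r_i=\frac{mp_i}{1+mp_i}\cdot\frac{\delta_i}\nu,\qquad\pi_i=\frac12\Big(p_i+\frac1m\Big). \tag{4}$$
*If all $r_i\le\frac12$, then $\Psi_\nu(z+\delta)-\Psi_\nu(z)\le4\nu\sum_i\pi_ir_i$.*

*Proof.* (a) The upper bound follows from $\mathcal J\ge0$. For the lower bound, put mass $1-N^{-6}$ on a largest coordinate and spread the rest uniformly. This gives $p^\top z\ge\max_i z_i-\nu$ and $\mathcal J(p)\le\ln(mN^6)$.

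(b) Let $p'\in\mathcal P$ be positive and put $t_i=p_i'/p_i$. The optimality condition for $p$ gives
$$p'^\top z-\nu\mathcal J(p')=\Psi_\nu(z)-\nu\sum_iD_i,\qquad D_i=p_i(t_i\ln t_i-t_i+1)+\tfrac1m(t_i-1-\ln t_i).$$
Both functions in parentheses are nonnegative and have derivative at least $\frac12$ on $[2,\infty)$. Each is therefore at least $r_i(t_i-2)$. Since $p_i\delta_i=2\nu\pi_ir_i$, we get $\nu D_i\ge p_i\delta_i(t_i-2)$, that is, $p_i'\delta_i-\nu D_i\le4\nu\pi_ir_i$. Sum over $i$ and maximize over $p'$. ∎

We need two preprocessing steps. The first removes the large eigenvalues.

**Lemma 3.** *With $O(mN\ell)$ products we can compute matrices $0\preceq H_i\preceq G_i$ such that, with probability at least $0.99$, all residuals $E_i=G_i-H_i$ satisfy $\|E_i\|\le L$.*

*Proof.* If $n\le2N$, read the kernels completely. Otherwise we use Theorem 10.6 of Halko, Martinsson, and Tropp (2011). Let $A\in\mathbb R^{n\times n}$ have singular values $s_1\ge s_2\ge\cdots$. Let $W$ be standard Gaussian with $k+k'\le n$ columns, where $k,k'\ge2$, and let $P$ project onto the range of $AW$. The theorem states that
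$$\mathbb E\|(I-P)A\|\le\Big(1+\sqrt{\tfrac k{k'-1}}\Big)s_{k+1}+\frac{e\sqrt{k+k'}}{k'}\Big(\sum_{j>k}s_j^2\Big)^{1/2}.$$
For $A=G_i^{1/2}$, $k=N$ and $k'=N+1$, the right side is at most $6\sqrt{\operatorname{tr}G_i/N}$.

The matrix $H_i=APA=G_iW(W^\top G_iW)^+W^\top G_i$ is computable from $G_iW$. By Markov's inequality, $\|E_i\|=\|(I-P)A\|^2\le144\operatorname{tr}G_i/N$ with probability at least $\frac12$. Adding columns to $W$ only decreases $E_i$, so $\lceil\log_2(100m)\rceil$ independent blocks give this bound for all $i$ with probability $0.99$. Also $\|E_i\|\le\|G_i\|$, and hence $\|E_i\|\le L$. ∎

From now on we condition on this event. The second step lets us estimate the residual forms later without products.

**Lemma 4.** *Let $0\preceq E\preceq LI$, $0<\xi<1$ and $b\ge1$. With $O(bN\log(N/\xi))$ products with $E$ we can compute a random quadratic form $\tilde E(\cdot)$ such that, for each fixed $u$,*
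$$|\tilde E(u)-u^\top Eu|\le\xi\big(u^\top Eu+L\|u\|^2/N^2\big)$$
*with probability at least $1-2e^{-b\xi^2/72}$.*

*Proof.* Put $\sigma=L/N^2$. A function that is analytic and bounded by $M$ in the Bernstein ellipse of parameter $\rho$ has a polynomial approximation of degree $k$ with uniform error at most $2M\rho^{-k}/(\rho-1)$ (Trefethen 2013, Theorem 8.2). For $\sqrt{t+\sigma}$ on $[0,L]$ we may take $\rho=1+1/N$ and $M=2\sqrt L$. So some polynomial $P$ of degree $O(N\log(N/\xi))$ has error at most $\xi\sqrt\sigma/9$. It follows that $P(t)^2=(1\pm\xi/3)(t+\sigma)$ on $[0,L]$.

Compute $P(E)g_j$ for $b$ independent standard Gaussian vectors $g_j$, and put
$$\tilde E(u)=\frac1b\sum_j\big(u^\top P(E)g_j\big)^2-\sigma\|u\|^2 .$$
The average is distributed as $\|P(E)u\|^2\chi_b^2/b$, and $\Pr[|\chi_b^2/b-1|>\xi/3]\le2e^{-b\xi^2/72}$. ∎

### Sampling Method for Smooth MKL

Write $q=(q_1,\dots,q_m)$ and $F(x)=\Psi_\mu(q(x))-\mathbf e^\top x$. By (3) and Lemma 2(a),
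$$f-\mu\ell\le F\le f\quad\text{on }\mathcal Q. \tag{5}$$

We first solve a local problem. Let $\mathcal B\subseteq\mathcal Q$ be a closed convex set that contains a point $y$ and lies within distance $R/N^{3/2}$ of it. Define
$$\Phi_\nu(x)=\Psi_\nu(q(x))-\mathbf e^\top x+\tfrac\lambda2\|x-y\|^2 .$$
For each kernel we store a point $v_i\in\mathcal B$ and the vector $E_iv_i$. They determine the convex lower model
$$\hat q_i(x)=\tfrac12x^\top H_ix+v_i^\top E_ix-\tfrac12v_i^\top E_iv_i=q_i(x)-\delta_i(x),\qquad\delta_i(x)=\tfrac12(x-v_i)^\top E_i(x-v_i).$$
Let $\hat\Phi_\nu$ be $\Phi_\nu$ with $\hat q$ in place of $q$, and put $\beta=4\ln(2m)$.

**Algorithm 2** Local solver

1. Set all $v_i=y$.
2. For $\nu=2^j\mu$ with $j=\lceil6\log_2N\rceil,\dots,1,0$, repeat $K$ times:
   - Let $x$ minimize $\hat\Phi_\nu$ on $\mathcal B$, and let $p=\nabla\Psi_\nu(\hat q(x))$.
   - Define $r_i,\pi_i$ by (4) with $\delta_i=\delta_i(x)$, and put $\bar r_i=\min\{r_i,1\}$. Draw $i$ with probability proportional to $\pi_ie^{\beta\bar r_i}$.
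   - Replace $v_i$ by $v_i+(x-v_i)/(1+mp_i)$.
3. Return the minimizer of $\hat\Phi_\mu$ on $\mathcal B$.

The sampling distribution depends on all kernels. The proof of Theorem 2 shows how to draw from it with a constant expected number of products.

**Lemma 5.** *For $0<\eta<1$ there is $K=O(m\ell\log(mN/\eta))$ such that, with probability at least $1-\eta$, Algorithm 2 minimizes $\Phi_\mu$ on $\mathcal B$ to within $\mu/(32N^2)$.*

*Proof.* Let $\Gamma=\min_{\mathcal B}\Phi_\nu-\min_{\mathcal B}\hat\Phi_\nu\ge0$.

*One update.* Freezing the weights at $p$ in $\hat\Phi_\nu$ gives a $\lambda$-strongly convex function with the same value and gradient at $x$. So $x$ also minimizes this function on $\mathcal B$. Put $\theta=1/(1+mp_i)$. Using the same weights after the update, we see that the new model at any $x'\in\mathcal B$ is at least
$$\hat\Phi_\nu(x)+\tfrac\lambda2\|x'-x\|^2+p_i\big[(2\theta-\theta^2)\delta_i+\theta(x'-x)^\top E_i(x-v_i)\big].$$
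By (3), $\|E_i(x-v_i)\|^2\le2L\delta_i\le2m\lambda\delta_i$. Minimizing over $x'$ shows that $\Gamma$ decreases by at least
$$p_i\delta_i\big(2\theta-\theta^2(1+mp_i)\big)=\nu r_i/m .$$

*Expected decrease.* The function $\psi(s)=\ln\sum_i\pi_ie^{s\bar r_i}$ is convex with $\psi(0)=0$, and $\pi_i\ge1/(2m)$. The sampled index therefore satisfies
$$\mathbb E\,\bar r_i=\psi'(\beta)\ge\frac{\psi(\beta)}\beta\ge\max\Big\{\sum_j\pi_j\bar r_j,\ \max_j\bar r_j-\frac14\Big\}.$$
If some $r_j>\frac12$, this is at least $\frac14$. Otherwise Lemma 2(b) gives $\Gamma\le\Phi_\nu(x)-\hat\Phi_\nu(x)\le4\nu\sum_j\pi_j\bar r_j$. In both cases, the expected decrease of $\Gamma$ is at least $\min\{\Gamma,\nu\}/(4m)$.

*Successive values of $\nu$.* Suppose the iterations for $\nu$ start with $\Gamma\le4\nu\ell$. As $\Gamma$ never increases, every update multiplies its expectation by at most $1-1/(16m\ell)$. For $K$ of the stated order, Markov's inequality gives $\Gamma\le10^{-6}N^{-14}\nu$ at the end, except with probability $\eta/(\lceil6\log_2N\rceil+1)$.

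The starting condition holds for the first $\nu$, since $\Gamma\le\tau R^2/2\le\nu$. When we pass from $2\nu$ to $\nu$, the minimum of the model does not decrease, and the true minimum increases by at most $2\nu\ell$ by Lemma 2(a). So the condition holds again.

*The output.* Let $x$ be the output and let $x^\circ$ minimize $\Phi_\mu$ on $\mathcal B$. Then
$$\hat\Phi_\mu(x)+\tfrac\lambda2\|x-x^\circ\|^2\le\hat\Phi_\mu(x^\circ)\le\Phi_\mu(x^\circ)=\hat\Phi_\mu(x)+\Gamma .$$
On $\mathcal Q$ we have $\|\nabla q_i\|\le\tau R$ and $\|\nabla\hat q_i\|\le2\tau R$, so $\Phi_\mu-\hat\Phi_\mu$ is $3\tau R$-Lipschitz. Using (3),
$$\Phi_\mu(x)-\Phi_\mu(x^\circ)\le(\Phi_\mu-\hat\Phi_\mu)(x)\le\Gamma+3\tau R\sqrt{2\Gamma/\lambda}\le\mu/(32N^2).\qquad∎$$

We now combine local solutions. By (5), both $F^*=\min_{\mathcal Q}F$ and $F(C\mathbf e)$ lie in the interval
$$\mathcal I=[-nC-\mu\ell,\ -nC+\tau R^2/2],$$
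whose length is at most $(N^6+\ell)\mu$.

**Algorithm 3** Test of a level $t\in\mathcal I$

1. Set $x=z=C\mathbf e$ and $\theta=1/N$.
2. Repeat $2N+\lceil N\ln(N^6+\ell)\rceil$ times:
   - Run Algorithm 2 with $y=(1-\theta)x+\theta z$ and $\mathcal B=\{(1-\theta)x+\theta u:u\in\mathcal Q,\ \|u-z\|^2\le R^2/N\}$. Write its output as $x'=(1-\theta)x+\theta\tilde u$.
   - If $F(x')\le(1-\theta)F(x)+\theta(t+2\mu)$, set $x=x'$. Otherwise set $z=\tilde u$.
3. Return $x$.

**Lemma 6.** *If $t\ge F^*$ and all local solutions have the accuracy of Lemma 5, then Algorithm 3 returns $x$ with $F(x)\le t+3\mu$.*

*Proof.* Let $x^*$ minimize $F$ on $\mathcal Q$. In a given iteration, put
$$h(u)=\frac{F((1-\theta)x+\theta u)-(1-\theta)F(x)}\theta,\qquad\gamma=\frac{\mu N}{R^2}.$$
Convexity gives $h(x^*)\le F^*\le t$. The point $\tilde u$ minimizes $h(u)+\frac\gamma2\|u-z\|^2$ to within $\mu/(32N)$ over the allowed $u$. If $u^\circ$ is the exact minimizer, it follows that
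$$\|\tilde u-u^\circ\|\le R/(4N),\qquad h(\tilde u)\le h(u^\circ)+\mu .$$

Suppose that $z$ is updated. Then $h(\tilde u)>t+2\mu$, so $h(u^\circ)>h(x^*)+\mu$. We claim that
$$\|u^\circ-x^*\|^2\le\|z-x^*\|^2-R^2/N. \tag{6}$$

- If the ball constraint is inactive, $u^\circ$ is the minimizer over all of $\mathcal Q$. Strong convexity then gives $\|z-x^*\|^2-\|u^\circ-x^*\|^2\ge2\mu/\gamma=2R^2/N$.
- If it is active, then $(u^\circ-z)^\top(x^*-u^\circ)\ge0$, since otherwise a short move towards $x^*$ would reduce both $h$ and the distance to $z$. Together with $\|u^\circ-z\|^2=R^2/N$, this gives (6).

Replacing $u^\circ$ by $\tilde u$ changes the left side of (6) by at most $R^2/(2N)$. Hence $z$ is updated at most $2N$ times. Every other iteration gives $F(x')-t-2\mu\le(1-\theta)(F(x)-t-2\mu)$. This quantity starts below $(N^6+\ell)\mu$, so it ends below $\mu$. ∎

**Theorem 2.** *There is a randomized algorithm that uses $O(mN\ell^5)$ products and, with probability at least $0.9$, returns $\alpha\in\mathcal Q$ with*
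$$f(\alpha)-f^*\le144(\ell+4)\,\tau R^2\Big(\frac1{mN^3}+\frac2{N^6}\Big).$$

*Proof.* We bisect $\mathcal I$, starting with the recorded point $C\mathbf e$. At the midpoint $t$ we run Algorithm 3. If its output has $F(x)\le t+3\mu$, we record $x$ and make $t$ the upper endpoint. Otherwise $t<F^*$ by Lemma 6, and we make $t$ the lower endpoint. After $O(\ell)$ tests the interval has length at most $\mu$. The last recorded point then has $F\le F^*+4\mu$, and (5) gives the error bound.

There are $O(N\ell^2)$ calls of Algorithm 2. We choose $\eta$ so that all succeed with probability at least $0.99$. They draw $O(mN\ell^5)$ indices in total. Their initializations and the evaluations of $F$ take $O(mN\ell^2)$ products.

It remains to implement the draws. At the start, apply Lemma 4 once to each $E_i$, with $\xi=1/(2\beta)$. At a draw, estimate $\delta_i$ by $\frac12\tilde E_i(x-v_i)$, substitute this in (4), and clip the result to $[0,1]$. Call the outcome $\tilde r_i$. Since $\|x-v_i\|^2\le4R^2/N^3$, the inequality of Lemma 4 and (3) bound the error before clipping by $\xi(r_i+1)$. They therefore imply
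$$|\tilde r_i-\bar r_i|\le1/\beta. \tag{7}$$

Propose $i$ with probability proportional to $\pi_ie^{\beta\tilde r_i}$. Compute $E_ix$, which gives $\bar r_i$, and accept with probability $\min\{1,e^{\beta(\bar r_i-\tilde r_i)-1}\}$. Repeat until an index is accepted, and discard the products of rejected proposals. If (7) holds for all $i$, the accepted index has exactly the required distribution, and the expected number of proposals is at most $e^2$. The last product also updates $E_iv_i$.

To see that (7) holds throughout, consider an ideal run that draws from the exact distributions without using the forms $\tilde E_i$. Its iterates are independent of these forms. By a union bound, a suitable $b=O(\ell^3)$ makes (7) hold throughout the ideal run with probability at least $0.99$. Given the forms, the actual and ideal runs have the same transition probabilities until (7) first fails. They can thus be coupled to agree with probability at least $0.99$.

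Preprocessing takes $O(mN\ell^4)$ products. We abort if the number of proposals exceeds $100e^2$ times the total number of draws. By Markov's inequality, this happens before (7) fails with probability at most $0.01$. Including Lemma 3, the four failure probabilities add up to less than $0.1$. ∎

## Lower Bounds for Multiple Kernel Learning

In this section an algorithm knows $m,n,a,C$, makes at most $mN$ adaptive products on every input, and returns any point of $\mathcal Q$. We take $C=1$ and $n$ polynomial in $m$ and $N$, and $c>0$ denotes an absolute constant.

We use the fact that the singular values of a standard Gaussian $d\times k$ matrix, $k\le d$, lie in $\sqrt d\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).

### Hard Instances with Bounded Kernels

We first embed problems on a Euclidean ball into (1). Call vectors $g_0=\mathbf e,g_1,\dots,g_D\in[-1,1]^n$ *admissible* if every $g_r$ has $\|g_r\|^2\ge n/2$ and is orthogonal to all entrywise products of three earlier vectors, with repetitions allowed. In particular, the $g_r$ are mutually orthogonal. Given $\rho>0$, define
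$$s(\alpha)=\frac2n\mathbf e^\top\alpha,\qquad u_r(\alpha)=\frac{12\rho}ng_r^\top\alpha\quad(1\le r\le D).$$

**Lemma 7.**

*(a) If $n\ge2(D^3+k)$ and $r\le D$, any admissible $g_0,\dots,g_{r-1}$ has an admissible extension $g_r$ orthogonal to $k$ prescribed vectors.*

*(b) For admissible vectors, $\|u(\alpha)\|\le12\rho$ on $[0,1]^n$, and $(s(\alpha),u(\alpha))$ takes every value $(1,u)$ with $\|u\|\le\rho$.*

*Proof.* (a) The conditions are at most $n/2$ homogeneous linear equations. An extreme point of their solution set in $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$.

(b) The first claim is Bessel's inequality. Let $\mathbb E$ denote the average over coordinates, and put $Y=\sum_{j<r}b_jg_j$ and $S=\sum_{j<r}b_j^2$. Then $S/2\le\mathbb EY^2\le S$. Since $\mathbb EY^3g_r=0$,
$$\mathbb E(Y+b_rg_r)^4\le\mathbb EY^4+6b_r^2S+4|b_r|^3\sqrt S+b_r^4\le\mathbb EY^4+8b_r^2S+3b_r^4 .$$
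By induction, $\mathbb EY^4\le4S^2$ for all $r\le D+1$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt S/6$.

For $r=D+1$, the quantity $\mathbb E|Y|$ is the support function of $\{(g_j^\top\zeta/n)_{j=0}^D:\zeta\in[-1,1]^n\}$. So this convex set contains the ball of radius $1/6$. Take $\alpha=(\mathbf e+\zeta)/2$. ∎

Given positive semidefinite quadratic forms $P_i(s,u)$, define kernels by $\alpha^\top G_i\alpha=\frac n2(s^2+P_i(s,u))$. Then
$$f(\alpha)=\tfrac n4(\mathcal E(\alpha)-1),\qquad\mathcal E=(s-1)^2+\max_iP_i(s,u).$$
Suppose $1+P_i(1,6\rho\zeta)\le A$ for all $i$ and all $\zeta\in[-1,1]^D$. Then the diagonal entries are at most $a=2A/n$, and
$$f(\alpha)-f^*=\frac{\mathcal E(\alpha)-\min\mathcal E}{8A}\,an^2C^2. \tag{8}$$

For randomized algorithms we also need Wishart matrices. Let $W_d(k)$ be the law of $XX^\top$, where $X\in\mathbb R^{d\times k}$ is standard Gaussian. A *transcript* is the list of queries and answers.

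**Lemma 8.** *Let $d=30M$. For any strategy making at most $M$ products with $B$, the transcripts under $B\sim W_d(d)$ and $B\sim W_d(d-1)$ have total variation distance at most $0.1$.*

*Proof.* We may assume that the strategy is deterministic and makes $M$ orthonormal queries. If $B\sim W_d(k)$, then in any orthonormal basis its first column is $(\chi,\sqrt\chi\,g)$, where $\chi\sim\chi_k^2$ and $g$ is standard Gaussian. The Schur complement has law $W_{d-1}(k-1)$, and these three objects are independent. This follows by rotating the first row of $X$ onto a coordinate axis.

Applying this repeatedly, the transcript is a function, not depending on $k$, of independent Gaussian vectors and variables $\chi^2_k,\dots,\chi^2_{k-M+1}$. The symmetrized relative entropy between $\chi_j^2$ and $\chi_{j-1}^2$ is
$$\tfrac12\mathbb E\ln(1+\chi_1^2/\chi_{j-1}^2)\le\frac1{2(j-3)},$$
where the two variables on the left are independent. Here $j-3\ge27M$, so the total is at most $1/54$. Pinsker's inequality finishes the proof. ∎

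**Theorem 3.** *For all $m,N\ge1$, each of the following holds for suitable $n$ and $a$.*

*(a) Every deterministic algorithm has error at least $c\,an^2C^2/N^3$ on some instance.*

*(b) Every randomized algorithm has error at least $c\,an^2C^2/(mN^3)$ with probability at least $\frac12$ on some instance.*

*Proof.* (a) The case $m=1$ follows from (b), so let $m\ge2$. Divide the products into $3N$ consecutive groups of size at most $m/2$. Put $D=3N+1$, $\rho=\sqrt D$, $n=2(D^3+mN+1)$ and $u_0=s$. Let
$$P_i=\sum_{r=1}^D b_{ir}(u_r-u_{r-1})^2,$$
where $b_{ir}=0$ if kernel $i$ is queried in group $r$, and $b_{ir}=1$ otherwise.

After group $r$, choose $g_r$ orthogonal to all queries so far. Choose $g_D$ orthogonal to all queries and to the output. For a query in group $r$, term $r$ is absent and the later terms contribute nothing to the answer. So the answer depends only on choices already made, and the construction is consistent.

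The point $s=u_1=\dots=u_D=1$ gives $\min\mathcal E=0$. At the output we have $u_D=0$. Every term belongs to at least half of the kernels, so $\max_iP_i\ge s^2/(2D)$ and $\mathcal E\ge1/(2D+1)$. Apply (8) with $A=1+144D^2$.

(b) Put $M=10N+1$ and $d=30M$. Call $B$ *good* if $\|B\|\le9d$ and $B$ has a null vector $z$ with $z_1=1$ and $\|z\|^2\le1000d$. Under $W_d(d-1)$, the null direction is that of a standard Gaussian vector $g$. Since $\Pr[\|g\|^2>10d]\le0.1$ and $\Pr[g_1^2<0.01]\le0.08$, the matrix is good with probability at least $0.81$.

Draw $B_1,\dots,B_m$ independently from $W_d(d-1)$ conditioned on being good. Fix admissible vectors with $D=m(d-1)$, and put $\rho^2=1000md$. Split $u$ into $m$ blocks $u^{(i)}$, and let $P_i=z_i^\top B_iz_i$ with $z_i=(s,u^{(i)})$. Then $\min\mathcal E=0$ and we may take $A=O(md^3)$. A product with $G_i$ can be simulated by one product with $B_i$.

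Some kernel $i$ receives at most $N$ products in expectation. It receives at most $10N$ with probability at least $0.9$. Consider the test that runs the algorithm and accepts if kernel $i$ receives at most $10N$ products and the output has $P_i<s^2/100$. This test needs at most $M$ products with $B_i$.

If $B_i$ were drawn from $W_d(d)$, the minimum of $z^\top B_iz$ subject to $z_1=1$ would have law $\chi_1^2$. Indeed, it is the squared distance from the first row of $X$ to the span of the others. The test would then accept with probability at most $0.08$. By Lemma 8, under the actual distribution it accepts with probability at most $0.08+0.1+0.19=0.37$.

Thus, with probability at least $0.53$, the output has $\mathcal E\ge(s-1)^2+s^2/100\ge1/101$. Fix an instance by averaging and apply (8). ∎

### Saturation with Many Kernels

The bound in Theorem 3(b) decays as $1/m$. We now show that this cannot be attained for all $m$. The reason is that a positive semidefinite matrix can hide a direction of small curvature from a limited number of products.

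Fix positive integers $M,k,D$ and $0<\xi\le0.01$. Put
$$J=4M^2,\qquad\phi=k/D,\qquad\sigma=\xi\sqrt\phi/J,$$
and assume $k\ge36M/\xi^2$ and $(J+1)\phi\le\frac12$. Let $S$ be a diagonal $D\times D$ matrix whose nonzero eigenvalues are $\sigma,1/J,2/J,\dots,1$, each with multiplicity $k$. Let $\omega_0,\dots,\omega_J$ be independent uniform unit vectors in the corresponding eigenspaces, and let $U$ be an independent Haar orthogonal matrix. Define
$$B=USU^\top,\qquad w=U\Big(\sqrt{1-J\phi}\,\omega_0+\sqrt\phi\sum_{j=1}^J\omega_j\Big). \tag{9}$$
Then $w$ is a uniform unit vector, and it lies within $\sqrt{J\phi}$ of the $\sigma$-eigenspace of $B$.

**Lemma 9.** *Consider a strategy that makes at most $M$ products with $B$ and has no other information about $(B,w)$. The joint law of its transcript and $w$ is within total variation distance*
$$O\big(\xi\sqrt M+M^3/k+M^2e^{-\xi^2k/72}\big)$$
*of the product of the marginals.*

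*Proof.* We may assume that the strategy is deterministic. Let $\mathcal K$ be the span of the queries and answers so far. Given the transcript and the restriction of $U^\top$ to $\mathcal K$, the matrix $U^\top$ is Haar distributed among the orthogonal extensions of this restriction.

So the normalized new component of a query is mapped to a uniform unit vector in $(U^\top\mathcal K)^\perp$. Give this vector an independent chi-distributed length and add an independent standard Gaussian vector in $U^\top\mathcal K$. The result is a standard Gaussian vector $z_t$ independent of the past. If the query has no new component, draw $z_t$ independently. By induction, every $v$ in the final space $U^\top\mathcal K$ has the form
$$v=\sum_{t=1}^Mp_t(S)z_t,$$
where $p=(p_1,\dots,p_M)$ is a vector of polynomials of degree at most $M$.

Let $Z=(z_1,\dots,z_M)$. Except with probability $2(J+2)e^{-\xi^2k/72}$, every eigenprojector $\Pi$ of $S$ satisfies $\|\Pi Zb\|^2=(1\pm\xi)\operatorname{rank}(\Pi)\|b\|^2$ for all $b$. Let $\Sigma$ be the covariance of $U^\top w$, and put $Y=\phi\sum_{j=1}^J\|p(j/J)\|^2$. On this event,
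$$\begin{aligned}\|v\|^2/D&=(1\pm\xi)\big[Y+\phi\|p(\sigma)\|^2+(1-(J+1)\phi)\|p(0)\|^2\big],\\ v^\top\Sigma v&=(1\pm\xi)\big[Y+(1-J\phi)\|p(\sigma)\|^2\big].\end{aligned}$$

Markov's polynomial inequality gives $\max\|p'\|\le2M^2\max\|p\|$ on $[0,1]$. Every point of $[0,1]$ is within $1/J$ of a node $j/J$, so $\max\|p\|\le2\sqrt{Y/\phi}$. It follows that $\|p(\sigma)-p(0)\|\le\xi\sqrt Y$, and the two brackets agree up to a factor $1\pm4\xi$. Thus, given $U$ and $Z$, the projection of $w$ onto $\mathcal K$ has covariance $(1\pm O(\xi))I/D$.

An $r$-dimensional projection of a uniform unit vector in $\mathbb R^d$, $r\le d-4$, is within total variation distance $2(r+3)/(d-r-3)$ of $\mathcal N(0,I/d)$ (Diaconis and Freedman 1987). Apply this to every $\omega_j$, using $\dim\mathcal K\le2M$. The projection of $w$ is then within $O(M^3/k)$ of a Gaussian with the same covariance. By Pinsker's inequality, this Gaussian is within $O(\xi\sqrt M)$ of $\mathcal N(0,I/D)$. The latter is within $O(M/D)$ of the projection of an independent uniform unit vector.

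Finally, given the transcript and this projection, the component of $w$ orthogonal to $\mathcal K$ has a uniform direction, by the conditional Haar property. Its length is determined by $\|w\|=1$. The bound therefore holds for $w$ itself. ∎

**Theorem 4.** *For all $m,N\ge1$ and suitable $n$ and $a$, every randomized algorithm has error at least*
$$\frac{c\,an^2C^2}{N^{55}\ln(2m)}$$
*with probability at least $\frac12$ on some instance.*

*Proof.* Put $T=40N$. If $m<2T$, use Theorem 3(b). Otherwise take
$$M=200NT,\qquad\xi=c_1N^{-2},\qquad k=\lceil c_2N^7\ln(2m)\rceil,\qquad D=k\lceil c_3N^{26}\rceil .$$
Choose the absolute constant $c_1$ small, and then $c_2$ large, so that the distance in Lemma 9 is at most $1/(100T)$. The constant $c_3$ is chosen last and is sufficiently large.

*The instance.* Draw independent $h_0,\dots,h_T\sim\mathcal N(0,I/D)$, and put $w_t=(h_t-h_{t-1})/\|h_t-h_{t-1}\|$. Draw distinct indices $j_1,\dots,j_T$ uniformly. Given these, draw $B_1,\dots,B_m$ independently. The matrix $B_{j_t}$ has the law of $B$ in (9) given $w=w_t$, and all others have the marginal law of $B$. With fixed admissible vectors and $\rho=2\sqrt{T+1}$, set
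$$P_i(s,u)=(h_0^\top u-s)^2+u^\top B_iu .$$
We reveal $h_0$, so a product with $G_i$ can be simulated by one with $B_i$.

*An ideal game.* Divide the run into stages. Stage $t$ ends with the first query to $j_t$ made during that stage. In the real game, each answer of kernel $j_t$ has its conditional law given that kernel's transcript and $w_t$. In the ideal game, we omit the conditioning on $w_t$ for answers given before stage $t$.

In the ideal game, $j_t$ is answered like an ordinary kernel until the query that ends stage $t$. Given the earlier stages and $j_1,\dots,j_{t-1}$, it is uniform among at least $m/2$ indices. This has two consequences.

1. Kernel $j_t$ receives more than $M$ queries before stage $t$ with probability at most $2N/M=1/(100T)$.
2. Given the past, stage $t$ ends within $m/4$ queries with probability at most $\frac12$. Completing all stages leaves room for fewer than $4N$ longer ones. By Hoeffding's inequality, this has probability below $0.01$.

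If stage $T$ is not completed, the output agrees with that of a run independent of $h_T$. Since $\|u\|\le12\rho$, Chebyshev's inequality shows that the ideal output satisfies
$$|h_T^\top u|\le\tfrac14 \tag{10}$$
with probability at least $0.98$.

*Comparison of the games.* Let $\mathcal L_t$ be the likelihood ratio, with and without conditioning on $w_t$, of the answers of $j_t$ before stage $t$. Here a likelihood ratio is the density of the absolutely continuous part. The likelihood ratio of the real game to the ideal game is $\prod_t\mathcal L_t$. Their total variation distance is therefore
$$\mathbb E_{\rm ideal}\Big(1-\prod_t\mathcal L_t\Big)_+\le\sum_t\mathbb E_{\rm ideal}(1-\mathcal L_t)_+ .$$
We have $\mathcal L_1=1$. For $t\ge2$, the queries to $j_t$ before stage $t$ precede the last answer of stage $t-1$. In the ideal game, they depend on the vectors $h_j$ only through $h_0,\dots,h_{t-2}$, which are independent of $w_t$. Lemma 9 applies to this strategy, stopped after $M$ queries. With consequence 1, each summand is at most $2/(100T)$. So (10) holds in the real game with probability at least $0.96$.

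*The optimal value.* With probability at least $0.99$, the singular values of $(h_0,\dots,h_T)$ lie in $[\frac12,2]$. Then the solution $u^*$ of least norm to the equations $h_t^\top u^*=1$ has $\|u^*\|\le\rho$, and we may take $A=O(TD)$.

Every $B_i$ has norm one and rank $r=(J+1)k$. Given the $h_t$ and $j_t$, its law is invariant under all rotations, or under those fixing a vector $w_t\perp u^*$. The squared projection of a uniform unit vector in $\mathbb R^d$ onto at most $r$ dimensions exceeds $5r/d$ with probability at most $e^{-r}$ (Dasgupta and Gupta 2003). By a union bound, except with probability $0.01$,
$$\min\mathcal E\le\max_iu^{*\top}B_iu^*=O(TJ\phi).$$

*The value of the output.* Assume (10). If $|s-1|\ge\frac14$ or $|h_0^\top u-s|\ge\frac14$, then $\mathcal E\ge\frac1{16}$. Otherwise $h_0^\top u\ge\frac12$. Since $\|h_t-h_{t-1}\|\le3$, some $t$ then has $|w_t^\top u|\ge1/(12T)$. The projection of $u$ onto the $\sigma$-eigenspace of $B_{j_t}$ has norm at least
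$$\frac1{12T}-12\rho\sqrt{J\phi}\ge\frac1{24T}.$$
In both cases $\mathcal E\ge\sigma/(24T)^2=\Theta(\sqrt\phi\,N^{-8})$.

On the other hand, $\min\mathcal E=O(\phi N^5)$. For large $c_3$, it follows that $\mathcal E-\min\mathcal E=\Omega(N^{-21})$. All the required events hold together with probability at least $0.9$. Fix by averaging an instance that satisfies the singular value bound, and apply (8) with $A=O(N^{34}\ln(2m))$. ∎

Taking $\tau=an$ and solving for $N$ in Theorems 1–4 gives the number of products needed for a prescribed accuracy.

**Corollary 5.** *Let $\kappa=an^2C^2/\varepsilon$ exceed a sufficiently large constant. In the worst case over instances with this value of $\kappa$, the number of products needed to solve (1) to accuracy $\varepsilon$ is:*

- *$\Theta(m\kappa^{1/3})$ for deterministic algorithms;*
- *$\tilde O(m^{2/3}\kappa^{1/3}+m\kappa^{1/6})$ for randomized algorithms with success probability $0.9$, and $\tilde\Theta(m^{2/3}\kappa^{1/3})$ when $\kappa\ge m^2$.*

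*Moreover, no randomized algorithm achieves $\tilde O(m^{2/3}\kappa^{1/3}+m)$ for all $m$ and $\kappa$.*

The last statement follows from Theorem 4 with $m=\lceil\kappa\rceil$.

## Conclusion

For bounded kernels, we have improved the $1/N$ rate of Xu et al. (2010) to $1/N^3$ with the same number of products, and shown that this is optimal for deterministic algorithms. Sampling kernels under a symmetric entropy gives the rate $1/(mN^3)$ once $N\ge m^{1/3}$, which is optimal for all algorithms up to logarithms. For smaller $N$, our bounds do not match. An inverse power of $N$ remains however many kernels there are, up to a factor $\ln(2m)$, but we only place its exponent between $6$ and $55$. Determining this exponent and reducing the cost of the auxiliary convex programs are left open.
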